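# Necessary and sufficient conditions for the central limit theorem in empirical supremum rejection sampling

Claude

*Autonomous unpublished manuscript*

## Summary

Empirical supremum rejection sampling uses the largest observed ratio of target to candidate density in place of a known bound. Its central limit theorem is known when the ratio attains a finite supremum and the integrand has more than two moments. Assuming only that the candidate density covers the target, we find exactly when the theorem holds. If the maximum is updated after every candidate, it holds for all square-integrable integrands if and only if the mean excess function of the ratio grows at most linearly. This allows unbounded ratios, including some of infinite variance. Under the same condition, the number of candidates used has the smallest possible order among rules that average distinct candidates with equal weights and achieve root-$n$ accuracy for all such integrands. For this updating scheme, and for updating once per accepted value, we also give deterministic necessary and sufficient conditions for each individual square-integrable integrand and for each class $L^p$, $2\le p\le\infty$.

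*Some key words:* Accept-reject; Invariance principle; Mean excess function; Monte Carlo; Record value; Unbounded importance weight.

## 1. Introduction

Suppose that draws from a target density $f$ are wanted and draws from a candidate density $g$ are available. Write $F$ and $G$ for the two distributions, $w=f/g$, and $W=w(X)$ with $X\sim G$. Ordinary rejection sampling needs a finite upper bound for $C=\operatorname{ess\,sup}W$. Caffo, Booth & Davison (2002) proposed learning the bound during the simulation, as follows.

**Algorithm 1** (*Empirical supremum rejection sampling*)

*Step* 1. Fix a starting threshold $\hat C>0$.

*Step* 2. Draw independent variates $X\sim G$ and $U\sim\mathrm{Un}(0,1)$.

*Step* 3. If $U\le w(X)/\hat C$, append $X$ to the output.

*Step* 4. Replace $\hat C$ by $\max\{\hat C,w(X)\}$ and return to Step 2.

Their Theorem 2 states that averages of a function $h$ over the output obey the same strong law and central limit theorem as averages over a random sample from $F$. It assumes that $w$ has a finite supremum, that the supremum is attained, and that $h$ has a moment of order greater than two.

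If $C=\infty$, the threshold is too small at every step, and the question is whether the accumulated bias of $n$ outputs is negligible beside $n^{1/2}$. We answer this for every square-integrable $h$. In particular, Algorithm 1 satisfies the central limit theorem for all such $h$ precisely when
$$E(W\mid W>c)=O(c)\qquad(c\uparrow C).$$
Every bounded ratio satisfies this condition, and so does every Pareto-type ratio of index greater than one. Under the condition we also determine the order of the number of candidates needed, and show that no thinning rule with the same guarantee improves on it.

The theorem of Caffo et al. (2002) is the closest earlier result that we know. Raff, McLean & Holt (2023) use a batched version of the algorithm and derive its guarantees from that paper. Tierney (1994) describes the output distribution for a fixed, inadequate threshold. Block & Polyanskiy (2023) and Shin, Pang & Jun (2026) allow unbounded ratios and bound the total variation error of one selected candidate. For the independence Metropolis sampler, Deligiannidis & Lee (2018) characterise the integrands with finite asymptotic variance, and Deligiannidis et al. (2024) study that sampler and importance sampling with unbounded weights. The last four papers do not treat a running threshold. Our proofs build on the classical Poisson description of records (Resnick, 1987, Ch. 4) and a splitting construction of the kind introduced by Nummelin (1978).

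Section 2 represents the threshold as a Markov chain. The limit theorems are in § 3, and the cost is studied in § 4. Examples and discussion follow in §§ 5 and 6, and the longer proofs are in the Appendix.

## 2. The sampler and its threshold

The densities are taken with respect to a common $\sigma$-finite measure on a standard Borel space. One assumption is in force throughout.

*Assumption* 1. The density $f$ vanishes wherever $g$ does.

Thus $E(W)=1$. Round $i$ consists of the candidates drawn after the $(i-1)$th acceptance, up to and including the $i$th accepted value $Y_i$. Let $\hat C_i$ be the threshold at the start of that round. We take $\hat C_1$ to be a constant in $(0,C)$, since the sampler is exact if $\hat C_1\ge C$.

We call Algorithm 1 *full updating*. Under *single updating*, Step 4 is applied only to the first candidate of each round. This is the version for which Caffo et al. (2002) give their formal proof.

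To deal with ties, let $Q(u)=\inf\{c\ge0:\mathrm{pr}(W>c)\le e^{-u}\}$. The randomised probability integral transform attaches to each candidate a standard exponential *score* $V$ such that $W=Q(V)$. Put $u_0=-\log\mathrm{pr}(W>\hat C_1)$. For $u\ge u_0$ define
$$c(u)=\max\{\hat C_1,Q(u)\},\qquad m(u)=E[\min\{W,c(u)\}],$$
$$\Phi(u)=E(W;V>u)=\int_u^\infty c(v)e^{-v}\,dv,$$
where $E(\xi;\mathcal A)$ is the expectation of $\xi$ over the event $\mathcal A$. Write $m_0=m(u_0)>0$.

The *level* $L_i$ is the maximum of $u_0$ and the scores used for updating before round $i$, so that $\hat C_i=c(L_i)$. Given the past and $L_i=u$, each candidate is accepted with probability $m(u)/c(u)$. The density of $Y_i$ with respect to $F$ is then
$$\frac{\min\{1,c(u)/w\}}{m(u)}\le\frac1{m_0}.\tag{1}$$

A candidate whose score exceeds $u$ is always accepted. Hence $\{L_i\}$ is a Markov chain that leaves $u$ with probability $1/\lambda(u)$, by a standard exponential increment, where
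$$\lambda(u)=\begin{cases}e^um(u)/c(u)&\text{(full updating)},\\ e^u&\text{(single updating)}.\end{cases}$$
The levels visited are therefore $u_0$ and the points of a unit-rate Poisson process on $(u_0,\infty)$. Given these levels, the sojourn times $\gamma_v$ are independent and geometric on $\{1,2,\ldots\}$, with means $\lambda(v)$. In particular $L_i\to\infty$ and $\hat C_i\to C$ almost surely.

Under both schemes $e^{-u}\lambda(u)$ is nonincreasing, and
$$m_0/\Phi(u)\le m_0e^u/c(u)\le\lambda(u)\le e^u,\tag{2}$$
so $\lambda(u)\to\infty$. Define
$$\Lambda(u)=\lambda(u_0)+\int_{u_0}^u\lambda(v)\,dv,\qquad s(u)^2=\lambda(u_0)^2+2\int_{u_0}^u\lambda(v)^2\,dv,\qquad\kappa(u)=\int_{u_0}^u\frac{\lambda(v)}{s(v)}\,dv.$$
The number $T(u)$ of rounds with level at most $u$ has mean $\Lambda(u)$ and variance at most $s(u)^2$. Thus $\kappa$ measures the progress of the sampler in units of its own fluctuations. Under single updating, $\Lambda(u)=s(u)=e^u$ and $\kappa(u)=u-u_0$.

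Since $\lambda(v)\ge e^{v-u}\lambda(u)$ for $v\le u$, we have $\lambda\le s$, and so $s'=\lambda^2/s\le\lambda$ almost everywhere. Consequently
$$1\le\lambda\le s\le\Lambda,\qquad d\Lambda=s\,d\kappa,\qquad d\log s\le d\kappa,\qquad d\log\Lambda\le d\kappa.\tag{3}$$
Both $\Lambda$ and $\kappa$ increase continuously and strictly to infinity.

## 3. Convergence

Let $\mu_h$ and $\sigma_h^2$ be the mean and variance of $h$ under $F$, and let $\tilde h_n=n^{-1}\sum_{i\le n}h(Y_i)$. The strong law follows from Kolmogorov's truncation argument.

**Theorem 1.** *Under Assumption 1 and either updating scheme, $\tilde h_n\to\mu_h$ almost surely for every $h\in L^1(F)$.*

*Proof.* Put $h_i=h\,1(|h|\le i)$. By (1), both $\sum_i\mathrm{pr}\{|h(Y_i)|>i\}$ and $\sum_ii^{-2}E\{h_i(Y_i)^2\}$ are finite. The Borel–Cantelli lemma, martingale convergence and Kronecker's lemma therefore allow each $h(Y_i)$ in the average to be replaced by the conditional mean of $h_i(Y_i)$ given the past. This mean is
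$$m(L_i)^{-1}\int h_i\min(1,\hat C_i/w)\,dF,$$
which tends almost surely to $\mu_h$ by dominated convergence. □

We say that $h$ satisfies the *central limit theorem* if $n^{1/2}(\tilde h_n-\mu_h)\to N(0,\sigma_h^2)$ in distribution. It satisfies the *invariance principle* if the process $n^{-1/2}\sum_{i\le nt}\{h(Y_i)-\mu_h\}$, $0\le t\le1$, converges weakly to $\sigma_h$ times standard Brownian motion.

**Theorem 2.** *Let Assumption 1 hold. Under full updating, every $h\in L^2(F)$ satisfies the central limit theorem if and only if*
$$\sup_{\hat C_1\le c<C}\frac{E(W\mid W>c)}{c}<\infty.\tag{4}$$
*Under single updating, the necessary and sufficient condition is*
$$\sup_{\hat C_1\le c<C}E\left\{\frac{(W-c)^2}{W}\,\Big|\,W>c\right\}<\infty.\tag{5}$$
*In each case the condition also gives the invariance principle for every $h\in L^2(F)$.*

Both conditions hold if $C<\infty$. For these two schemes, Theorems 1 and 2 therefore contain the theorem of Caffo et al. (2002), without attainment of the supremum or the extra moment. By Karamata's theorem, (4) also holds whenever $\mathrm{pr}(W>c)$ is regularly varying with index $-\alpha$, $\alpha>1$.

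Theorem 2 rests on a criterion for a single integrand. By (1), the bias of an output drawn at level $u$ is
$$b(u)=-\frac{E[\{W-c(u)\}_+\{h(X)-\mu_h\}]}{m(u)}.$$
The mean bias accumulated over a sojourn at that level is $\psi(u)=\lambda(u)b(u)$. Let $\chi(z)=\max\{-1,\min(1,z)\}$, and put
$$A(u,x)=\int_{u_0}^u\chi\{x^{-1/2}\psi(v)\}\,dv,\qquad S(u,x)=\int_{u_0}^u\chi\{x^{-1/2}\psi(v)\}^2\,dv,$$
$$\Delta(u)=|A\{u,\Lambda(u)\}|+S\{u,\Lambda(u)\}.$$
These deterministic quantities play the parts of the truncated mean and variance in the classical weak law for triangular arrays.

**Theorem 3.** *Let Assumption 1 hold and let $h\in L^2(F)$. Under either updating scheme:*

(a) *$h$ satisfies the central limit theorem if and only if*
$$\int_{\{u:\,r\le\kappa(u)\le r+1\}}\min\{1,\Delta(u)\}\,d\kappa(u)\to0\qquad(r\to\infty);\tag{6}$$

(b) *$h$ satisfies the invariance principle if and only if $\Delta(u)\to0$ as $u\to\infty$.*

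Example 4 shows that the two conditions differ. For many integrands they reduce to a comparison of bias with standard error.

**Corollary 1.** *In the setting of Theorem 3, the condition $\Lambda(u)b(u)^2\to0$ implies the invariance principle. It is necessary for the central limit theorem if $h-\mu_h$ does not change sign on $\{w>c\}$ for some $c<C$.*

For classes of integrands, let $2\le p\le\infty$ and $1/p+1/q=1$, and define
$$D_q(u)=\left[\int\{1-c(u)/w\}_+^q\,dF\right]^{1/q}\le\Phi(u)^{1/q}.$$

**Theorem 4.** *Under Assumption 1 and either updating scheme, the following are equivalent:*

(i) *every $h\in L^p(F)$ satisfies the central limit theorem;*

(ii) *every $h\in L^p(F)$ satisfies the invariance principle;*

(iii) *as $u\to\infty$, $\Lambda(u)D_q(u)^2$ is bounded if $p<\infty$, and tends to zero if $p=\infty$.*

Theorems 2–4 and Corollary 1 are proved in the Appendix.

## 4. Asymptotic cost

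With a known finite $C$, a sample of size $n$ takes $nC$ candidates on average. Under (4), the role of $C$ is taken by the upper $1/n$ quantile of the ratio under the target,
$$C_n=\inf\{c:F(w>c)\le1/n\}\qquad(n\ge2).$$
The distribution of $w$ under $F$ similarly governs the sample size needed in importance sampling (Chatterjee & Diaconis, 2018).

A *thinning rule* selects, for each $n$, exactly $n$ distinct indices from a sequence of independent candidates, and estimates $\mu_h$ by the unweighted average of $h$ over those candidates. It may be randomised and may use $f$, $g$ and the whole sequence, but it may not depend on $h$. Its cost $N_n$ is the largest index selected.

**Theorem 5.** *Suppose that Assumption 1 and (4) hold.*

(a) *Algorithm 1, with full updating, has $N_n=O_p(nC_n)$.*

(b) *Any thinning rule whose error is $O_p(n^{-1/2})$ for each $h\in L^2(F)$ has $nC_n/N_n=O_p(1)$.*

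The proof is in the Appendix. Algorithm 1 attains this order without knowledge of $C_n$.

## 5. Examples

We write $a\asymp b$ when the ratio $a/b$ is eventually bounded away from zero and infinity.

*Example* 1 (*A candidate that is too narrow*). Let $F=N(0,1)$ and $G=N(0,\tau^2)$, with $0<\tau<1$. Then $\mathrm{pr}(W>c)\asymp c^{-\alpha}(\log c)^{-1/2}$, where $\alpha=1/(1-\tau^2)>1$. Condition (4) holds, so full updating gives the central limit theorem for all square-integrable $h$, however small $\tau$ is. The cost is of order $nC_n=n^{1/\tau^2+o(1)}$.

Under single updating, (5) fails for every $\tau<1$. Moreover $\Lambda(u)D_1(u)^2\asymp c^2\mathrm{pr}(W>c)$ at $c=c(u)$. All bounded integrands therefore satisfy the central limit theorem if and only if $\tau^2\ge1/2$.

*Example* 2 (*A barely integrable ratio*). Suppose that $\mathrm{pr}(W>c)\asymp c^{-1}(\log c)^{-\beta}$ with $\beta>1$, and use full updating. Then $c(u)\asymp e^uu^{-\beta}$ and $\Lambda(u)\asymp u^{\beta+1}$. Since $2^{-q}F\{w>2c(u)\}\le D_q(u)^q\le\Phi(u)$, we also have $D_q(u)^q\asymp u^{1-\beta}$.

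By Theorem 4, the central limit theorem holds for all bounded $h$ exactly when $\beta>3$. For $2<p<\infty$, it holds throughout $L^p(F)$ exactly when $\beta\ge(3p-2)/(p-2)$. It never holds throughout $L^2(F)$.

*Example* 3 (*Moments of the ratio*). Let $p>2$ and put $\alpha=2/(2-q)$, which equals $2(p-1)/(p-2)$ for finite $p$. If $E(W^\alpha)<\infty$, Hölder's inequality gives $\Phi(u)=o(e^{-qu/2})$. As $\Lambda(u)\le e^u$, condition (iii) of Theorem 4 holds under both schemes.

No smaller exponent suffices under either scheme. Take $1<a<\alpha$ and $x_j=2^{j!}$. Let $\mathrm{pr}(W=x_j)=x_j^{-a}$ for all large $j$, with the remaining mass at a point chosen to make $E(W)=1$. All moments of order below $a$ are finite. At $u=-\log\mathrm{pr}(W>x_j)$, we have $c(u)=x_j$, $e^u\asymp x_{j+1}^a$ and $D_q(u)^q\ge2^{-q}x_{j+1}^{1-a}$. By (2), $\Lambda D_q^2$ is at least a constant multiple of $x_{j+1}^{2(1-a/\alpha)/q}/x_j$, which diverges.

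When $p=2$, both (4) and (5) fail for every distribution with this support, however quickly its probabilities decrease.

*Example* 4 (*A central limit theorem without an invariance principle*). Let $G$ be standard exponential and $n_j=2^j$. Build a left-continuous function $\ell$ in stages, starting from $\ell(0)=1$. In stage $j$ it grows in proportion to $e^x$ until it reaches $n_j$. It then drops to $n_j^{2/3}$ and stays there on an interval $I_j$ of length $n_j^{1/4}$.

Since $1/\ell$ is integrable, we may take $f=k/\ell$ for a constant $k$. Then $w$ is nondecreasing, so $Q=w$. Under full updating, $\lambda=m\ell/k$ beyond $u_0$, and $\Lambda\asymp s\asymp n_j$ throughout stage $j$. Each stage has $\kappa$-length of order one, whereas $I_j$ has $\kappa$-length $O(n_j^{-1/12})$.

Let $H$ vanish outside the intervals $I_j$. On $I_j$, let it be a fixed smooth, compactly supported bump, rescaled to that interval and to height $n_j^{1/2}$. The function $h=H''-H'''$ is bounded, and both $h(x)$ and $h(x)e^{-x}$ integrate to zero over each $I_j$. Thus $\mu_h=0$, and $\psi$ vanishes between the intervals. For large $u\in I_j$,
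$$\psi(u)=-\int_{I_j\cap(u,\infty)}(1-e^{u-x})h(x)\,dx=H'(u)=O(n_j^{1/4}).$$
It follows that $\Delta(u)=|H(u)|\Lambda(u)^{-1/2}+o(1)$. Hence (6) holds, but $\Delta(u)$ does not tend to zero.

## 6. Discussion

An infinite supremum does not by itself invalidate empirical supremum rejection sampling. Under (4) and full updating, the usual confidence interval for $\mu_h$ is asymptotically correct whenever $0<\sigma_h^2<\infty$, because Theorem 1 makes the sample variance consistent. Condition (4) concerns the quantity displayed in a mean excess plot (Davison & Smith, 1990), although no finite sample can certify it. Example 1 shows that the frequency of updating can decide whether the interval is valid.

Our results are asymptotic and concern a fixed candidate density. When $C=\infty$ the acceptance rate tends to zero, so a well-chosen candidate remains valuable. Theorem 5 makes no comparison with methods that weight or repeat candidates.

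## Appendix

### *Technical details*

Throughout, $K$ denotes a finite constant whose value may change. In Lemmas A1–A3 and the proofs of Theorem 3 and Corollary 1, $h\in L^2(F)$ is centred so that $\mu_h=0$. By (1), $b$ is bounded. Put
$$B_n=\sum_{i\le n}b(L_i),\qquad R(u)=B_{T(u)}.$$

**Lemma A1.** *The central limit theorem holds if and only if $B_n=o_p(n^{1/2})$. The invariance principle holds if and only if $\max_{k\le n}|B_k|=o_p(n^{1/2})$.*

*Proof.* Extend $F$ to pairs $(X,V)$ by weighting their distribution by $W$. We construct a random sample $\{Z_i\}$ from $F$ that is independent of the whole sequence $\{L_i\}$.

Condition on the past, with $L_i=u$. On the event that $Y_i$ has score at most $u$, the level does not move, and $Y_i$ has subprobability law $F(\,\cdot\,;V\le u)/m(u)$. Let $J_i$ be the intersection of this event with success of an independent trial of probability $m(u)\{1-1/\lambda(u)\}$. Define $Z_i$ as follows.

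- On $J_i$, put $Z_i=Y_i$.
- If the level does not move and $J_i$ fails, draw $Z_i$ from $F(\,\cdot\mid V>u)$. This case has probability $\{1-1/\lambda(u)\}\Phi(u)$.
- If the level moves, draw $Z_i$ independently from $F$.

Given the past and $L_{i+1}$, the law of $Z_i$ is $F$. Given the past, the law of $L_{i+1}$ depends only on $L_i$. The claimed independence follows by induction.

Now $\mathrm{pr}(J_i^{\rm c})\le E\{\Phi(L_i)+1/\lambda(L_i)\}\to0$. By (1), the variables $h(Y_i)^2+h(Z_i)^2$ are uniformly integrable. Hence $E[\{h(Y_i)-h(Z_i)\}^2]\to0$, and the martingale differences $h(Y_i)-h(Z_i)-b(L_i)$ have variances tending to zero. Doob's inequality gives
$$\max_{k\le n}\Big|\sum_{i\le k}h(Y_i)-\sum_{i\le k}h(Z_i)-B_k\Big|=o_p(n^{1/2}).\tag{A1}$$
Both sufficiency statements follow from the classical limit theorems for $\{Z_i\}$.

By (A1) and independence, the characteristic function of $n^{1/2}\tilde h_n$ is
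$$e^{-\sigma_h^2\theta^2/2}E\{\exp(\mathrm i\theta n^{-1/2}B_n)\}+o(1).$$
The central limit theorem therefore forces $n^{-1/2}B_n\to0$ in probability. If the invariance principle holds, (A1) also shows that $t\mapsto n^{-1/2}B_{\lfloor nt\rfloor}$ is asymptotically equicontinuous in probability. Its convergence to zero is then uniform. □

For each $u$, take a fresh geometric variable $\gamma_u$ with mean $\lambda(u)$, and put $T^*(u)=T(u)+\gamma_u$ and $R^*(u)=R(u)+\gamma_ub(u)$.

The Mecke formula (Last & Penrose, 2017, Theorem 4.1) evaluates the expectation of a sum over Poisson points by adding a point at $u$ and integrating against the intensity. Round $n$ is the $j$th round at an added level $u$ when $T(u)+j=n$ and $\gamma_u\ge j$. Since $\mathrm{pr}(\gamma_u\ge j)=\lambda(u)\,\mathrm{pr}(\gamma_u=j)$, summation over $j$ gives, for measurable $\phi\ge0$,
$$E\{\phi(L_n,B_n);L_n>u_0\}=\int_{u_0}^\infty E[\phi\{u,R^*(u)\};T^*(u)=n]\,\lambda(u)\,du.\tag{A2}$$

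For $n\ge\lambda(u_0)$, let $v_n=\Lambda^{-1}(n)$ and $r_n=\kappa(v_n)$.

**Lemma A2.** *On $(0,\infty)$, the variable $\kappa(L_n)$ has a density bounded uniformly in $n$. Moreover $\kappa(L_n)-r_n=O_p(1)$, and hence $\Lambda(L_n)=O_p(n)$.*

*Proof.* We first show that
$$\sup_k\mathrm{pr}\{T(u)=k\}\le K/s(u).\tag{A3}$$

Let $M(v)=\sup_{u_0\le y\le v}\lambda(y)$. Since $e^{-v}\lambda(v)$ is nonincreasing, $\log M$ is nondecreasing with Lipschitz constant one, and $\lambda$ has at most countably many discontinuities. Also $M'(v)=0$ at every continuity point of $\lambda$ at which $\lambda(v)<M(v)$.

Mark each Poisson level $v$ independently with probability $M'(v)/M(v)$. A geometric variable with mean $\lambda$ has generating function $(1+\lambda\zeta)^{-1}$ at $z\in(0,1]$, where $\zeta=1/z-1$. The initial sojourn and the marked sojourns up to $u$ thus have a total with generating function
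$$\frac1{1+M(u_0)\zeta}\exp\left\{-\int_{u_0}^u\frac{M'(v)\zeta}{1+M(v)\zeta}\,dv\right\}=\frac1{1+M(u)\zeta}.$$
So $T(u)$ is the sum of a geometric variable with mean $M=M(u)$ and an independent integer-valued variable. It follows that $\mathrm{pr}\{T(u)=k+j\}\ge(1-1/M)^j\,\mathrm{pr}\{T(u)=k\}$. Summing over $0\le j\le M$ gives
$$\mathrm{pr}\{T(u)=k\}\le2M^{-1}\mathrm{pr}\{k\le T(u)\le k+M\}.\tag{A4}$$

If $s(u)^2<2\lambda(u_0)^2$, this already gives (A3). Otherwise we use Esseen's inequality (Petrov, 1995, Lemma 1.16). It bounds the probability of any interval of length $M$ by
$$KM\int_{|\theta|\le1/(2M)}|\varphi(\theta)|\,d\theta,$$
where $\varphi$ is the characteristic function and $K$ is absolute. Since $E(\gamma_v^2)\ge\lambda(v)^2$ and $E(\gamma_v^4)\le24\lambda(v)^4$, we have $E(1-\cos\theta\gamma_v)\ge\theta^2\lambda(v)^2/4$ in this range of $\theta$, for $v\le u$. For $T(u)$, therefore,
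$$|\varphi(\theta)|\le\exp\left\{-\frac{\theta^2}4\int_{u_0}^u\lambda(v)^2dv\right\}\le\exp\{-\theta^2s(u)^2/16\}.$$
With (A4), this proves (A3). The bound passes to $T^*(u)$, so (A2) shows that $L_n$ has density at most $K\lambda/s=K\kappa'$ on $(u_0,\infty)$. This is the first assertion.

For the second, note that $L_n\le u$ if and only if $T(u)\ge n$. Let $t\ge1$. If $\kappa(u)=r_n-t$, then $n-\Lambda(u)\ge ts(u)$ by (3), and Chebyshev's inequality gives $\mathrm{pr}(L_n\le u)\le t^{-2}$.

If $\kappa(u)=r_n+t$, put $\rho=s(u)/s(v_n)\ge1$. Then $\Lambda(u)-n\ge ts(v_n)$, so $\mathrm{pr}(L_n>u)\le\rho^2/t^2$. Also, with $y=\rho^{1/3}$, Chebyshev's inequality and (A3) give
$$\mathrm{pr}(L_n>u)\le\mathrm{pr}\{T(v_n)\le n-ys(v_n)\}+\mathrm{pr}\{n-ys(v_n)<T(u)<n\}\le y^{-2}+Ky/\rho.$$
Use the first bound if $\rho\le t^{3/4}$ and the second otherwise. In both cases $\mathrm{pr}(L_n>u)\le Kt^{-1/2}$. The last assertion follows from (3). □

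**Lemma A3.** (a) *Along any sequence of pairs $(u,x)$ with $x\to\infty$ and $S(u,x)\to0$, both*
$$\max_{k\le T(u)}|x^{-1/2}B_k-A(L_k,x)|\qquad\text{and}\qquad x^{-1/2}R(u)-A(u,x)$$
*tend to zero in probability.*

(b) *If either $R(u)$ or $R^*(u)$ is $o_p\{\Lambda(u)^{1/2}\}$ along a sequence $u\to\infty$, then $\Delta(u)\to0$ along that sequence.*

*Proof.* (a) Put $z(v)=x^{-1/2}\psi(v)$. The initial sojourn contributes $O_p(x^{-1/2})$. With probability at least $1-S(u,x)$, no Poisson level $v\le u$ has $|z(v)|>1$. On that event, the sojourn at $v$ contributes $\xi_v=\chi\{z(v)\}\gamma_v/\lambda(v)$ to the scaled bias.

The process $\sum_{v\le y}\xi_v-A(y,x)$, with the sum taken over Poisson levels, is a martingale in $y\in[u_0,u]$. Its variance is at most $2S(u,x)$, so it tends to zero uniformly in probability. Also $E(\sum_{v\le u}\xi_v^2)\le2S(u,x)$, so $\max_v|\xi_v|\to0$ in probability. This maximum bounds the error due to an unfinished sojourn, and both claims follow.

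(b) Take $x=\Lambda(u)$. Suppose first that $x^{-1/2}R^*(u)\to0$ in probability. The characteristic function of its independent summand $z(u)\gamma_u/\lambda(u)$ then has modulus tending to one, so the symmetrisation of that summand tends to zero. Since $\gamma_u/\lambda(u)$ converges in law to a standard exponential variable, $z(u)\to0$. Thus $x^{-1/2}R(u)\to0$ in probability under either hypothesis.

Apart from the negligible initial sojourn, $x^{-1/2}R(u)$ is compound Poisson. Its Lévy measure $\nu$ is the integral over $v\in(u_0,u]$ of the law of $z(v)\gamma_v/\lambda(v)$. Locally uniform convergence of characteristic functions gives $\int(1-\cos\theta y)\,\nu(dy)\to0$ uniformly for $0\le\theta\le1$.

Integrate over $\theta$ and use $1-y^{-1}\sin y\ge\min(1,y^2)/7$. This gives $\int\min(1,y^2)\,\nu(dy)\to0$. As $\mathrm{pr}\{\gamma_v\ge\lambda(v)/2\}\ge1/2$, the last integral is at least $S(u,x)/8$. Hence $S(u,x)\to0$, and part (a) gives $A(u,x)\to0$. □

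*Proof of Theorem* 3. We begin with a change of scale. If $k\ge1$ and $0<a\le k^{1/2}$, then
$$\chi(az)^2\le k\chi(z)^2,\qquad|\chi(az)-a\chi(z)|\le k^{3/2}\chi(z)^2.$$
For the second inequality, the left side vanishes when $|z|\le k^{-1/2}$ and never exceeds $k^{1/2}$. Therefore
$$|A(u,n)|+S(u,n)\le2k^{3/2}\Delta(u)\qquad\text{whenever }\Lambda(u)\le kn.\tag{A5}$$

*Sufficiency in* (a). Fix $t>0$. By (6), there are levels $u_n'$ with $\kappa(u_n')\in[r_n+t,r_n+t+1]$ and $\Delta(u_n')\to0$. By (3), $\Lambda(u_n')\le e^{t+1}n$, so $S(u_n',n)\to0$ by (A5).

On the event $\mathcal E_n=\{|\kappa(L_n)-r_n|\le t\}$ we have $n\le T(u_n')$ and $\Lambda(L_n)\le e^tn$. On this event, Lemma A3(a) and (A5) give
$$n^{-1/2}|B_n|\le2e^{3t/2}\Delta(L_n)+o_p(1).$$
The density bound in Lemma A2, together with (6), shows that $E[\min\{1,\Delta(L_n)\};\mathcal E_n]\to0$. By the same lemma, $\limsup_n\mathrm{pr}(\mathcal E_n^{\rm c})\to0$ as $t\to\infty$. Thus $B_n=o_p(n^{1/2})$, and Lemma A1 applies.

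*Necessity in* (a). By Lemma A1, $B_n=o_p(n^{1/2})$. Put
$$\eta(u)=E[\min\{1,\Lambda(u)^{-1/2}|R^*(u)|\}].$$
For $r>0$, let $I=\{u:r\le\kappa(u)\le r+1\}$. Let $x$ and $s_r$ be the values of $\Lambda$ and $s$ at the left endpoint of $I$. For $u\in I$, (3) gives $s_r\le s(u)\le es_r$ and $0\le\Lambda(u)-x\le es_r$. Hence
$$E|T^*(u)-x|\le s(u)+\lambda(u)+\Lambda(u)-x\le9s_r.$$

Fix $t\ge1$, and let $\mathcal N$ be the set of positive integers within $ts_r$ of $x$. It has at most $3ts_r$ elements, none exceeding $(1+t)x$. Moreover $\mathrm{pr}\{T^*(u)\notin\mathcal N\}\le9/t$ for $u\in I$.

Sum (A2) over $n\in\mathcal N$, with $\phi(u,y)=1(u\in I)\min(1,x^{-1/2}|y|)$. Since $\lambda\,du\ge s_r\,d\kappa$ on $I$,
$$s_r\int_I\{\eta(u)-9/t\}_+\,d\kappa(u)\le3ts_r\max_{n\le(1+t)x}E\{\min(1,x^{-1/2}|B_n|)\}.$$
The maximum tends to zero as $r\to\infty$. As $t$ is arbitrary, $\int_I\eta\,d\kappa\to0$.

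By Lemma A3(b), for each $\varepsilon>0$ there is a $\delta>0$ such that $\eta(u)<\delta$ and $u>1/\delta$ together imply $\Delta(u)<\varepsilon$. So $\min(1,\Delta)\le\varepsilon+\eta/\delta$ for large $u$, and (6) follows.

*Part* (b). Suppose that $\Delta(u)\to0$, and fix $k\ge1$. Then
$$\sup_{u:\,\Lambda(u)\le kn}\{|A(u,n)|+S(u,n)\}\to0.$$
To see this, use (A5) for large $u$, and the local boundedness of $\psi$ for the remaining $u$. Lemma A3(a) now shows that $n^{-1/2}\max_{j\le n}|B_j|$ tends to zero in probability on the event $\{\Lambda(L_n)\le kn\}$. Let $k\to\infty$ and apply Lemmas A2 and A1.

Conversely, suppose that the invariance principle holds. Since $T(u)=O_p\{\Lambda(u)\}$, Lemma A1 gives $R(u)=o_p\{\Lambda(u)^{1/2}\}$. Then $\Delta(u)\to0$ by Lemma A3(b). □

*Proof of Corollary* 1. If $b=o(\Lambda^{-1/2})$, then
$$\Delta(u)\le2\Lambda(u)^{-1/2}\int_{u_0}^u|b|\,d\Lambda\to0.$$

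Under the sign condition, there is a level $u_1$ beyond which $b$ has constant sign and $|b|$ is nonincreasing. Hence
$$|B_n|\ge\{n-T(u_1)\}|b(L_n)|-T(u_1)\sup|b|.$$
The central limit theorem thus implies that $n^{1/2}b(L_n)\to0$ in probability.

By Lemma A2, choose $\delta>0$ such that $\mathrm{pr}\{\Lambda(L_n)\le n/\delta\}\ge1/2$ for all $n$. Take $n=\lfloor\delta\Lambda(u)\rfloor$. With probability at least $1/2-o(1)$ we have $u_1<L_n\le u$, and then $|b(u)|\le|b(L_n)|$. It follows that $\Lambda(u)^{1/2}b(u)\to0$. □

*Proof of Theorem* 4. For centred $h\in L^p(F)$, Hölder's inequality gives
$$|b(u)|\le m_0^{-1}D_q(u)\,\|h\,1\{w>c(u)\}\|_p.$$
The norm is bounded. It tends to zero if $p<\infty$, because $F\{w>c(u)\}\le\Phi(u)\to0$. By Corollary 1, (iii) implies (ii), and clearly (ii) implies (i).

Assume (i). If $w=C$ almost everywhere under $F$, then $D_q(u)=0$ for large $u$. Otherwise choose $c<C$ with $F(w\le c)>0$. Given $\phi\in L^p(F)$, let $h$ equal $|\phi|$ on $\{w>c\}$, and elsewhere let it be the constant that makes $\mu_h=0$. Corollary 1 applied to $h$ shows that
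$$\Lambda(u)^{1/2}\int\{1-c(u)/w\}_+\,\phi\,dF\to0.$$
For $p=\infty$, the choice $\phi=1$ gives (iii). For $p<\infty$, these linear functionals of $\phi$ are pointwise bounded on $L^p(F)$. Their norms are $\Lambda(u)^{1/2}D_q(u)$, so the uniform boundedness principle gives (iii). □

*Proof of Theorem* 2. We apply Theorem 4 with $p=2$. Let $d$ be a nonnegative, nonincreasing function, with $d(C)=0$ if $C<\infty$. Then
$$\sup_{\hat C_1\le c<C}\frac{d(c)}{\mathrm{pr}(W>c)}=\sup_{u\ge u_0}e^ud\{c(u)\}.\tag{A6}$$
One inequality follows from $\mathrm{pr}\{W>c(u)\}\le e^{-u}$. For the other, given $c$, take $u=-\log\mathrm{pr}(W>c)$, for which $c(u)\le c$.

Under single updating $\Lambda(u)=e^u$. With $d(c)=E\{(W-c)^2/W;W>c\}$ we have $d\{c(u)\}=D_2(u)^2$, so (A6) proves the assertion about (5).

With $d(c)=E\{(W/c-1)_+\}$, (A6) shows that (4) is equivalent to
$$\Phi(u)\le K_0c(u)e^{-u}\qquad(u\ge u_0)\tag{A7}$$
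for some finite $K_0$. Suppose that (A7) holds and that updating is full. Since $-\Phi'(u)=c(u)e^{-u}$ almost everywhere,
$$\lambda\le1/|\Phi'|\le K_0^2|\Phi'|/\Phi^2.$$
Integration gives $\Lambda\le\lambda(u_0)+K_0^2/\Phi$. As $D_2^2\le\Phi\le1$, the product $\Lambda D_2^2$ is bounded.

Conversely, if $\Lambda D_2^2\le K$, then (2) and (3) give
$$\Phi(u)-2c(u)e^{-u}\le E\left[\frac{\{W-c(u)\}^2}{W};V>u\right]=D_2(u)^2\le\frac{K}{m_0}\,c(u)e^{-u},$$
which yields (A7). □

*Proof of Theorem* 5. By (A7),
$$\Phi(u+t)\le e^{-t/K_0}\Phi(u)\qquad(t\ge0).\tag{A8}$$
For large $n$, define $y_n$ by $\Phi(y_n)=1/n$. Left-continuity of $Q$ gives $C_n=c(y_n)$. Hence, by (2) and (A7),
$$nC_n\le e^{y_n}\le K_0nC_n.$$

(a) By (2), (3) and Lemma A2, $1/\Phi(L_n)=O_p(n)$. So $(L_n-y_n)_+=O_p(1)$ by (A8). If $L_n\le u$, round $n$ ends no later than the first candidate whose score exceeds $u$. The index of that candidate has mean $e^u$. Thus
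$$\mathrm{pr}(N_n>knC_n)\le\mathrm{pr}(L_n>y_n+t)+K_0e^t/k.$$
Choosing first $t$ and then $k$ large proves (a).

(b) Represent each element of $L^2(F)$ by a function vanishing on $\{w=0\}$. Convergence in $L^2(F)$ then implies convergence in $G$-probability. For each $n$, consider the linear map taking $h$ to $n^{1/2}$ times the error of the rule. Since $N_n$ is finite, this map is continuous into the space of random variables with the topology of convergence in probability. By hypothesis, the family of these maps is pointwise bounded.

The Banach–Steinhaus theorem states that a pointwise bounded family of continuous linear maps from a Banach space to a topological vector space is equicontinuous (Rudin, 1991, Theorem 2.6). So, given $\varepsilon>0$, there is a $k\ge1$ such that, for every $n$ and $h$, the absolute error exceeds $kn^{-1/2}\|h\|_2$ with probability at most $\varepsilon$.

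For large $n$, define $y_n'$ by $\Phi(y_n')=4k^2/n$. Put $c'=c(y_n')$ and $\mathcal B=\{w\ge c'\}$. Then $F(\mathcal B)\ge4k^2/n$ and $G(\mathcal B)\le F(\mathcal B)/c'$. Take $h$ to be the indicator of $\mathcal B$. With probability at least $1-\varepsilon$, the rule selects at least $nF(\mathcal B)/2$ candidates in $\mathcal B$.

The expected number of such candidates with index at most $t$ is no more than $tF(\mathcal B)/c'$. Markov's inequality therefore gives
$$\mathrm{pr}(N_n\le t)\le\varepsilon+2t/(nc').$$
By (A7) and (A8),
$$nc'\ge e^{y_n'}/K_0\ge(4k^2)^{-K_0}e^{y_n}/K_0\ge(4k^2)^{-K_0}nC_n/K_0.$$
Taking $t=\delta nC_n$, with $\delta$ sufficiently small, gives $\mathrm{pr}(N_n\le\delta nC_n)\le2\varepsilon$ for all large $n$. □
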